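# When Is the Nadaraya–Watson Interpolator Worse Than Random Guessing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolating Nadaraya–Watson classifier on $\mathbb R^d$, with weights $\|x-x_i\|^{-\beta}$, is known to overfit catastrophically when $\beta<d$. We determine its exact worst-case asymptotic error in this range, and find a second phase transition at $\beta=d-2$. For $d-2\le\beta<d$, the classifier is never worse than the best constant predictor, and its worst-case error is $1/2$. For $\beta<d-2$, its worst-case error is $1$. The same threshold applies to every input density: some target is predicted worse than by chance if and only if $\beta<d-2$. When $d-\beta$ is a constant larger than $4$, almost all labels are reversed even on high-dimensional Gaussian data labeled by concentric rings. Finally, in dimension $d\ge3$, every fixed smooth decreasing kernel less singular than $\|x\|^{2-d}$ has worst-case error $1$. Among fixed smooth decreasing kernels, only interpolating ones can therefore guarantee chance-level accuracy.

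## 1 Introduction

Learning rules that fit noisy data exactly are now commonly sorted by the price they pay for doing so (Mallinar et al., 2022). Overfitting is *benign* if the excess error vanishes, and *tempered* if it is controlled by the noise level. It is *catastrophic* if the excess error can stay bounded away from zero however small the noise is. The last category is coarse. It includes a rule that loses one percent of its accuracy, a rule that learns nothing, and a rule that learns the opposite of the truth.

The interpolating Nadaraya–Watson (NW) classifier visits all three categories. Given a sample $S=(x_i,y_i)_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$ and $\beta>0$, it returns $y_i$ at $x_i$, and elsewhere predicts

$$\hat h_\beta(x)=\operatorname{sign}\sum_{i=1}^m\frac{y_i}{\|x-x_i\|^\beta}.$$

Suppose that the inputs have a density $\mu$, and that the labels are those of a target $f^*$, flipped with probability $p$. Write $\mathcal L(\hat h_\beta)$ for the limiting probability that $\hat h_\beta$ disagrees with $f^*$. Under mild regularity assumptions, the following is known.

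**Theorem 1.1** (Devroye, Györfi and Krzyżak, 1998, for $\beta=d$; Barzilai, Kornowski and Shamir, 2025, otherwise). *Let $p\in(0,0.49)$. If $\beta=d$ then $\mathcal L(\hat h_\beta)=0$, and if $\beta>d$ then $\mathcal L(\hat h_\beta)=\widetilde O(p)$. If $\beta<d$, some $\mu,f^*$ have $\mathcal L(\hat h_\beta)\ge C_2C_1^\beta(1-\beta/d)$, where $C_1,C_2\in(0,1)$ are absolute constants.*

The last bound comes from a small class that is outvoted by a large one around it. In that example the classifier behaves like a majority vote. We ask whether this is the worst that can happen: **with unlimited data, can the NW interpolator be worse than random guessing?**

One might expect not. Closer points get larger votes, and the kernel is positive definite for every $0<\beta<d$, so the limiting score is positively correlated with the target. The answer nevertheless depends on $\beta$.

**Theorem 1.2** (Main results, informal). *For every noise level $p<1/2$:*

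- *("Chance-level" overfitting.) If $d-2\le\beta<d$, then $\hat h_\beta$ is never worse than the best constant predictor. For every input density, its worst-case error is exactly $1/2$.*
- *("Reversed" overfitting.) If $\beta<d-2$, its worst-case error is $1$. Every input density admits a target with error above $1/2$, and a target with error at least $1-O\big(\frac{\log(d-\beta)}{d-\beta}\big)$.*

The overfitting profile thus has four phases.

| Exponent | $\beta<d-2$ | $d-2\le\beta<d$ | $\beta=d$ | $\beta>d$ |
|---|---|---|---|---|
| Worst-case error | $\mathbf 1$ | $\mathbf{1/2}$ | $0$ | $\widetilde O(p)$ |
| Overfitting | reversed | chance-level | benign | tempered |

For example, the customary choice $\beta=2$ is tempered on the line, benign in the plane, chance-level for $d=3,4$, and reversed for $d\ge5$.

Sections 2 and 3 cover earlier work and definitions. Sections 4 and 5 treat the two new phases, Section 6 gives explicit examples, and Section 7 concludes. The main text sketches the arguments, and the appendices contain complete proofs.

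## 2 Related work

**Singular kernels.** Inverse distance weighting goes back to Shepard (1968). Mitra and Sire (2021) obtained convergence rates at $\beta=d$. Belkin, Rakhlin and Tsybakov (2019) showed that singular kernels with shrinking bandwidth can be minimax optimal. The closest work to ours is Barzilai et al. (2025), whose setting we adopt. To our knowledge, theirs is the best previous lower bound for $\beta<d$, and no nontrivial upper bound was known.

**Comparisons with trivial predictors.** Kowalczyk and Chapelle (2005) studied worse-than-chance prediction from small high-dimensional samples. Long and Servedio (2021) showed that the linear mean classifier can have error $1/2$ on separable data. Medvedev, Vardi and Srebro (2024) compared Gaussian ridgeless regression with the null predictor. Bleakley and Ramdas (2026) showed that, with one example per class, the nearest neighbor rule can lose to chance, while a randomized rule that is linear in a characteristic kernel score always beats it. We study the sign of the score with unlimited data.

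**Maximum principles.** Reading a kernel score as an electrostatic potential is an old idea; see, for example, Hochreiter, Mozer and Obermayer (2002). The range $d-2\le\beta<d$ is classically the one in which Riesz potentials obey the maximum principle (Landkof, 1972). Our upper bound applies a form of Kato's inequality (Kato, 1972; Brezis and Strauss, 1973), which is related to Deny's positivity-of-mass principle (see Zorii, 2022). We claim no novelty for that inequality, but include a proof that handles ties.

Failures of maximum principles and of related positivity inequalities for higher-order operators appear in Abatangelo, Jarohs and Saldaña (2016) and in Li and Sire (2021). Closest to our shell construction, Eiderman and Nazarov (2017) found a signed measure near a sphere in $\mathbb R^5$ whose $\|x\|^{-1}$-potential is much smaller on its support than away from it. We need the potential to have the *wrong sign on almost all of the mass*, and we obtain this for the whole range $\beta<d-2$.

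## 3 Preliminaries

**Notation.** Throughout, $0<\beta<d$, and $\sigma:=d-\beta$ is the *gap*. For $\nu\in L^1(\mathbb R^d)$, let

$$U\nu(x)=c_{d,\beta}\int\|x-z\|^{-\beta}\nu(z)\,dz.$$

The constant $c_{d,\beta}>0$ is chosen so that $\widehat{U\nu}(\xi)=\|\xi\|^{-\sigma}\hat\nu(\xi)$ for Schwartz functions (Stein, 1970, Chapter V). The kernel lies in $L^1+L^\infty$, so the integral converges absolutely almost everywhere.

**Setting.** The inputs are i.i.d. with density $\mu$. Each label $f^*(x_i)\in\{\pm1\}$ is flipped independently with probability $p\in[0,1/2)$. For a predictor $\hat h$, set

$$\mathcal L(\hat h)=\lim_{m\to\infty}\mathbb E_S\Pr_{x\sim\mu}[\hat h(x)\ne f^*(x)].$$

Lower bounds on $\mathcal L$ refer to the $\liminf$ and upper bounds to the $\limsup$. Ties may be broken arbitrarily. We keep the regularity condition of Barzilai et al., and all suprema range over instances that satisfy it.

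**Assumption 3.1.** At almost every point, $\mu$ is continuous and $f^*$ is locally constant.

**Types of overfitting.** We call catastrophic overfitting *chance-level* if $\sup_{\mu,f^*}\mathcal L=1/2$, and *reversed* if this supremum is $1$.

By the law of large numbers, $\hat h_\beta$ eventually agrees with the sign of

$$u:=U(f^*\mu)$$

wherever $u\neq0$ (Lemma A.1). This is why none of our bounds depends on $p$.

## 4 Chance-level overfitting

We begin with gaps of at most two.

**Theorem 4.1.** *Let $\beta>0$ and $d-2\le\beta<d$. For all $\mu$ and $f^*$,*

$$\mathcal L(\hat h_\beta)\le\min\{\Pr[f^*(x)=1],\ \Pr[f^*(x)=-1]\}.$$

*For every $\mu$ and every $q\in(0,1/2)$, the supremum of $\mathcal L(\hat h_\beta)$ over targets with $\Pr[f^*(x)=1]=q$ equals $q$. In particular, $\sup_{f^*}\mathcal L(\hat h_\beta)=1/2$ for every $\mu$.*

In this range, no failure costs more than losing the whole minority class. The worst-case error also does not tend to zero as $\beta\uparrow d$, although the lower bound in Theorem 1.1 does. It drops from $1/2$ to $0$ at $\beta=d$.

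*Proof sketch.* Suppose that $\beta=d-2$, so that $-\Delta u=f^*\mu$. Suppose also that the positively predicted region $A=\{u>0\}$ is bounded and smooth. Gauss's law gives

$$\Pr[x\in A,\ f^*=1]-\Pr[x\in A,\ f^*=-1]=-\int_{\partial A}\partial_nu\ge0.$$

So the false positives are at most as likely as the true positives. Adding the false negatives to both sides bounds the error by $\Pr[f^*=1]$. The full proof, in Appendix B, replaces Gauss's law by the positivity of the semigroup generated by $-(-\Delta)^{\sigma/2}$. For sharpness, we scatter the minority class finely, so that it is outvoted nearly everywhere.

## 5 Reversed overfitting

When the gap exceeds two, no guarantee survives. We prove this for a general fixed kernel, writing $\hat h_K(x)=\operatorname{sign}\sum_iy_iK(\|x-x_i\|)$.

**Theorem 5.1.** *Let $d\ge3$. Let $K:(0,\infty)\to[0,\infty)$ be continuously differentiable, non-increasing and non-constant, with*

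$$\lim_{\ell\downarrow0}\ell^{d-2}K(\ell)=0.$$

*For every $\epsilon>0$, there are a bounded radial density on three disjoint concentric shells and a target constant on each shell such that $\mathcal L(\hat h_K)\ge1-\epsilon$. In particular, $\sup_{\mu,f^*}\mathcal L(\hat h_\beta)=1$ for every $0<\beta<d-2$.*

The growth condition is sharp, since Theorem 4.1 applies to $K(\ell)=\ell^{2-d}$. It holds for all bounded kernels, including the Gaussian and Laplace kernels at any fixed bandwidth. Thus the singularity that causes interpolation is necessary for a chance-level guarantee.

*Proof sketch.* Put almost all the mass on two oppositely labeled spheres at distance $h$. For the kernel $\ell^{2-d}$, the potential of a sphere has a kink on that sphere, which gives each class an advantage of order $h$ at its own points. For a less singular kernel the kink disappears, and the advantage is $o(h)$.

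Now add a third sphere of mass about $\epsilon$. It tilts the score by an amount of order $\epsilon h$ across the first two, and we order their labels against the tilt. With suitably balanced masses and small $h$, both heavy spheres are misclassified. See Appendix C.

Barzilai et al. advise against underestimating the intrinsic dimension $d_{\rm int}$ of the data when choosing $\beta$. For data on an affine subspace, Theorem 4.1 limits the damage of an underestimate by at most two. On general submanifolds there is no such allowance.

**Corollary 5.2.** *Let $1\le d_{\rm int}\le d-2$, $0<\beta<d_{\rm int}$ and $\epsilon>0$. There are a mixture of uniform distributions on finitely many disjoint $d_{\rm int}$-dimensional spheres in $\mathbb R^d$ and a target constant on each sphere such that $\mathcal L(\hat h_\beta)\ge1-\epsilon$.*

These constructions choose the input distribution. The next theorem shows that no choice of density avoids worse-than-chance prediction.

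**Theorem 5.3.** *Let $\sigma=d-\beta>2$. For every density $\mu$ satisfying Assumption 3.1,*

$$\sup_{f^*}\mathcal L(\hat h_\beta)\ \ge\ \max\left\{\frac12+\frac{(1-2^{2-\sigma})^{3/2}}{4\pi},\quad 1-\frac{32+\log\sigma}{\sigma}\right\}.$$

Together with Theorem 4.1, this places the threshold at $\beta=d-2$ for each density separately. The sharper bound (3) in Appendix D shows, for instance, that for $\beta=8$ every such density on $\mathbb R^{784}$ has a target with error above $99\%$.

*Proof sketch.* Let the local average of the labels be $g(nx_1)$, where $g$ is periodic and $n$ is large. At this frequency, $U$ multiplies the $k$-th Fourier coefficient of $g$ by $|k|^{-\sigma}$, up to a positive factor. The density no longer affects the sign, and the problem becomes one on the circle.

Two harmonics give the first bound. For the second, we perturb a square wave of frequency $N$ by lower frequencies. The perturbation is tiny in $g$ but dominates the score. We choose it so that the score opposes the square wave on all but one of its $2N$ half-periods. See Appendix D.

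## 6 Examples

**Three shells in six dimensions.** Take $d=6$ and $\beta=2$. The mean of $\|x-z\|^{-2}$ over concentric spheres of radii $r\le R$ is $R^{-2}-r^2/(3R^4)$. Place weights $4,25,20$, with labels $+,-,+$, at radii $0,1,\sqrt{1.1}$. The score is $2/363$ on the negative sphere and $-30/363$ on the positive sphere. After a slight thickening, the error is $45/49>0.91$.

**Gaussian data.** Reversal also occurs for a standard input distribution and a target whose formula does not depend on the dimension.

**Theorem 6.1.** *For every $\sigma>4$ there is $b>0$ such that, for*

$$x\sim\mathcal N(0,I_d),\qquad f^*(x)=\operatorname{sign}\sin(b\|x\|^2/2),$$

*we have $\lim_{d\to\infty}\mathcal L(\hat h_{d-\sigma})=1$.*

*Proof sketch.* Write $y=\|x\|^2/2$. In high dimension, the kernel acts on the label pattern $e^{i\omega y}$ as multiplication by $(\omega^2+i\omega)^{-\sigma/2}$, up to a positive factor. The classifier therefore reproduces the rings with a phase lag close to $\frac\sigma2\arctan(1/b)$. When $\sigma>4$, we can choose $b$ so that the shift is exactly one ring. See Appendix E.

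## 7 Discussion

The catastrophic range of the NW interpolator consists of two phases, with worst-case errors $1/2$ and $1$. The kernel is positive definite in both. What separates them is the maximum principle, which controls the sign of the score as well as its average.

Two questions remain. For a fixed density and $\beta<d-2$, we bound the worst-case error from below but do not find its exact value. Our results are also asymptotic in $m$, and Theorem 6.1 takes $m\to\infty$ before $d\to\infty$. It would be interesting to know how many samples are needed before reversal appears.

## Appendix A. The limiting predictor and rounding

**Lemma A.1.** *Let $K\ge0$, and let the input distribution be non-atomic with $\mathbb E_zK(\|x-z\|)<\infty$ for almost every input $x$. Put $u(x)=\mathbb E_z[f^*(z)K(\|x-z\|)]$. Then*

$$\Pr[f^*u<0]\le\mathcal L(\hat h_K)\le\Pr[f^*u\le0].$$

*Proof.* Fix such an $x$. Almost surely it is not a sample point, and $\frac1m\sum_iy_iK(\|x-x_i\|)\to(1-2p)u(x)$. The error probability at $x$ therefore tends to $1$ if $f^*(x)u(x)<0$, and to $0$ if $f^*(x)u(x)>0$. Integrate over $x$ using bounded convergence. ∎

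The next lemma lets us design local label averages in $[-1,1]$ and then round them to $\pm1$. It is a purification argument in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma A.2.** *Let $|\nu|\le\mu$. There are targets $f_n$ satisfying Assumption 3.1, with $\int f_n\mu=\int\nu$, such that*

$$\liminf_{n\to\infty}\Pr[f_n\,U(f_n\mu)<0]\ \ge\ \frac12\int_{\{U\nu\ne0\}}(\mu-\nu\operatorname{sign}U\nu).$$

*Proof.* Tile $\mathbb R^d$ by cubes $Q$ of side $1/n$. Cut each cube by a hyperplane orthogonal to the first axis, and let $f_n$ be $+1$ on one side and $-1$ on the other. By the intermediate value theorem, the cut can be placed so that $\int_Qf_n\mu=\int_Q\nu$. Then

$$\int(f_n\mu-\nu)\varphi\to0\tag{1}$$

for bounded Lipschitz $\varphi$, at a rate depending only on $d$ and the Lipschitz constant. Since $|f_n\mu-\nu|\le2\mu$, approximation in $L^1(\mu)$ extends (1) to all bounded measurable $\varphi$.

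Let $G$ be the kernel of $U$, and let $G_M=\min(G,M)$. This truncation is Lipschitz, so $G_M*(f_n\mu-\nu)\to0$ uniformly. The remainder satisfies

$$\|(G-G_M)*(f_n\mu-\nu)\|_1\le2\|G-G_M\|_1,$$

and the right side tends to zero as $M\to\infty$. Thus $U(f_n\mu)\to U\nu$ in Lebesgue measure, and hence in probability under $\mu$. It follows that

$$\Pr[f_n\,U(f_n\mu)<0]\ge\frac12\int_{\{U\nu\ne0\}}(1-f_n\operatorname{sign}U\nu)\,\mu-o(1).$$

Now apply (1). ∎

## Appendix B. Proof of Theorem 4.1

Here $0<\sigma\le2$ and $\sigma<d$. We use the following standard facts (Bogdan et al., 2009). The function $e^{-t\|\xi\|^\sigma}$ is the Fourier transform of a symmetric probability density bounded by $Ct^{-d/\sigma}$. Convolution with these densities defines a strongly continuous semigroup $P_t$ on $L^1$, and $U=\int_0^\infty P_t\,dt$.

**Lemma B.1.** *Let $\nu\in L^1$ and $u=U\nu$. If $A$ is measurable and $\{u>0\}\subseteq A\subseteq\{u\ge0\}$, then $\int_A\nu\ge0$.*

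*Proof.* By Fubini's theorem,

$$w_t:=\frac{u-P_tu}{t}=\frac1t\int_0^tP_r\nu\,dr,$$

which tends to $\nu$ in $L^1$ as $t\downarrow0$. Since $\mathbf 1_Au=u^+$ and $\mathbf 1_AP_tu\le P_tu^+$, we have $t\mathbf 1_Aw_t\ge u^+-P_tu^+$.

Fix a nonzero, nonnegative $\rho\in C_c^\infty$, and put

$$\varphi_T=\int_0^TP_r\rho\,dr,\qquad\varepsilon_T=\Big\|\int_T^\infty P_r\rho\,dr\Big\|_\infty.$$

Since $d/\sigma>1$, we have $\varepsilon_0<\infty$ and $\varepsilon_T\to0$. For $r\ge T\ge0$, symmetry of the kernel gives

$$\int u^+P_r\rho\le\int|\nu|\,UP_r\rho\le\|\nu\|_1\varepsilon_T.$$

In particular, all the following integrals are finite, and

$$\int_A\varphi_Tw_t\ge\frac1t\int u^+(\varphi_T-P_t\varphi_T)\ge-\frac1t\int_T^{T+t}\Big(\int u^+P_r\rho\Big)dr\ge-\|\nu\|_1\varepsilon_T.$$

Letting $t\downarrow0$ and then $T\to\infty$ yields $\int_A\nu\,U\rho\ge0$.

Apply this to $R^{-\sigma}\rho(\cdot/R)$, whose potential is $(U\rho)(\cdot/R)$. As $R\to\infty$, this potential converges boundedly to the constant $U\rho(0)>0$. The claim follows. ∎

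*Proof of Theorem 4.1.* Take $\nu=f^*\mu$ and $A=\{u>0\}\cup\{u=0,\ f^*=-1\}$. Lemmas A.1 and B.1 give

$$\begin{aligned}\mathcal L(\hat h_\beta)&\le\Pr[A,\ f^*=-1]+\Pr[A^c,\ f^*=1]\\&\le\Pr[A,\ f^*=1]+\Pr[A^c,\ f^*=1]=\Pr[f^*=1].\end{aligned}$$

The event $\{f^*u\le0\}$ is unchanged when $f^*$ is negated, so $\Pr[f^*=-1]$ is an upper bound too.

For sharpness, apply Lemma A.2 to $\nu=(2q-1)\mu$, whose potential is negative. The resulting targets have $\Pr[f_n=1]=q$ and error at least $\frac12\int(\mu+\nu)-o(1)=q-o(1)$. ∎

## Appendix C. Proofs of Theorem 5.1 and Corollary 5.2

Let $\theta$ be uniform on the unit sphere. The variable $D=\|e_1-\theta\|^2$ has density proportional to $(t(4-t))^{(d-3)/2}$ on $(0,4)$. The mean of the kernel between concentric spheres of radii $r,\rho>0$ is the symmetric function

$$k(r,\rho)=\mathbb EK(L),\qquad L=\sqrt{(r-\rho)^2+r\rho D}.$$

**Lemma C.1.** *Under the assumptions of Theorem 5.1, $k$ is continuously differentiable on $(0,\infty)^2$.*

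*Proof.* Restrict $r,\rho$ to a compact interval in $(0,\infty)$, and let $h=|r-\rho|$. Since $d\ge3$, the density of $L$ is at most $C\ell^{d-2}\mathbf 1\{\ell\ge h\}$. Direct differentiation gives $|\partial_rL|\le h/L+L/(2r)$.

For $\delta\le1$, put $\omega(\delta)=\sup_{\ell\le\delta}\ell^{d-2}K(\ell)$, which tends to zero with $\delta$. By dominated convergence, both

$$k_\delta=\mathbb E[K(L);\,L>\delta]\qquad\text{and}\qquad j_\delta=\mathbb E[K'(L)\,\partial_rL;\,L>\delta]$$

are continuous in $(r,\rho)$. Since $|k-k_\delta|\le C\delta\omega(\delta)$, the function $k$ is finite and continuous.

When $h>0$, we may differentiate $k$ under the expectation. Put $\ell_i=2^ih$ for $i\ge0$. Monotonicity gives $\int_{\ell_i}^{2\ell_i}|K'|\le K(\ell_i)$, so

$$|\partial_rk-j_\delta|\le C\sum_{i:\,\ell_i\le\delta}(2^{-i}+\ell_i)\,\ell_i^{d-2}K(\ell_i)\le C'\omega(\delta).$$

Hence the $j_\delta$ are uniformly Cauchy off the diagonal, and by continuity also on it. Their continuous limit equals $\partial_rk$ off the diagonal, and by the mean value theorem also on it. Symmetry handles $\partial_\rho k$. ∎

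Since $K$ is positive near zero, $g(r):=\sqrt{k(r,r)}$ is positive. Define

$$\kappa(r,\rho)=\frac{k(r,\rho)}{g(r)g(\rho)}.$$

**Lemma C.2.** *The function $\kappa$ is not identically $1$.*

*Proof.* Suppose that $k(r,\rho)=g(r)g(\rho)$ everywhere. Letting $\rho\downarrow0$ gives $K(r)=g(r)g(0+)$, with $0<g(0+)<\infty$. Hence $K$ is positive and bounded, and $k(r,\rho)=K(r)K(\rho)/K(0+)$.

Since $L\le r+\rho$, we obtain $K(r+\rho)\le K(r)K(\rho)/K(0+)$. Choosing $\rho$ with $K(\rho)<K(0+)$ shows that $K$ decays exponentially. But for $r\ge1$,

$$K(r)^2/K(0+)=k(r,r)\ge K(1)\Pr[D\le r^{-2}]\ge c\,r^{1-d},$$

a contradiction. ∎

*Proof of Theorem 5.1.* The function $\kappa$ is $C^1$, symmetric, and equal to $1$ on the diagonal. Its partial derivatives therefore vanish on the diagonal. By Lemma C.2, there are $r\ne\rho$ with $\partial_r\kappa(r,\rho)\ne0$.

Let $r'$ approach $r$ from the side on which $\kappa(\cdot,\rho)$ is smaller. For some $c>0$,

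$$\Delta:=\kappa(r,\rho)-\kappa(r',\rho)\ge c|r-r'|,\qquad\zeta:=1-\kappa(r,r')=o(|r-r'|).$$

Fix $\lambda=\epsilon g(\rho)/g(r)$, and put $a=\frac\lambda2(\kappa(r,\rho)+\kappa(r',\rho))\ge0$. Give the spheres of radii $\rho,r',r$ the labels $+,+,-$ and masses proportional to

$$\frac\lambda{g(\rho)},\qquad\frac1{g(r')},\qquad\frac{1+a}{g(r)}.$$

The first sphere has probability at most $\epsilon$. The score at radius $t$ has the sign of

$$\Phi(t)=\lambda\kappa(t,\rho)+\kappa(t,r')-(1+a)\kappa(t,r).$$

For $r'$ sufficiently close to $r$,

$$\Phi(r)=\tfrac12\lambda\Delta-\zeta>0,\qquad\Phi(r')=-\tfrac12\lambda\Delta+(1+a)\zeta<0.$$

Both signs are opposite to the labels.

Finally, replace each radius by a uniformly distributed radius in a short interval around it. Let $f^*=-1$ on the shell around $r$, and $f^*=1$ elsewhere. By continuity of $k$, if the intervals are short enough then $f^*u<0$ throughout both closed heavy shells. Lemma A.1 completes the proof. ∎

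*Proof of Corollary 5.2.* Since $\beta<d-2$, we may take the instance just constructed. Its potential $u$ is uniformly continuous, and $f^*u\le-3c$ on the heavy shells for some $c>0$.

Let $\pi_\eta$ be the uniform distribution on a centered $d_{\rm int}$-dimensional sphere of radius $\eta$ inside the hyperplane $\{x_d=0\}$. Choose $\eta$ so small that

$$|(u*\pi_\eta)(z+w)-u(z)|\le c\qquad\text{for all }z\text{ and all }\|w\|\le\eta.$$

We have $\pi_\eta(B(x,t))\le C_\eta t^{d_{\rm int}}$ and $\beta<d_{\rm int}$. Hence $U\pi_\eta$ is the uniform limit of the truncated potentials $G_M*\pi_\eta$, so it is bounded and uniformly continuous.

Obtain a finitely supported $\mu'$ by moving the mass of $\mu$ a short distance within each shell, to points with distinct last coordinates. If the distance is short enough, then $(f^*\mu')*U\pi_\eta$ is uniformly within $c$ of $(f^*\mu)*U\pi_\eta=u*\pi_\eta$.

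Use $\mu'*\pi_\eta$ as the input distribution, and give each sphere the label of its center. The spheres lie in distinct parallel hyperplanes, so they are disjoint. The new score is $(f^*\mu')*U\pi_\eta$, which has the wrong sign on every sphere centered in a heavy shell. Apply Lemma A.1. ∎

## Appendix D. Proof of Theorem 5.3

For $2\pi$-periodic functions, let $\langle\cdot\rangle$ denote the mean. Let $\Lambda^{\pm\sigma}$ multiply the $k$-th Fourier coefficient by $|k|^{\pm\sigma}$ for $k\ne0$, and annihilate constants.

**Lemma D.1.** *Let $g$ be real and periodic, with $|g|\le1$ and $\langle g\rangle=0$. Let $a\in\mathbb R$, and suppose that $v=a+\Lambda^{-\sigma}g$ is nonzero almost everywhere. Then, for every almost everywhere continuous density $\mu$,*

$$\sup_{f^*}\mathcal L(\hat h_\beta)\ge\tfrac12-\tfrac12\langle g\operatorname{sign}v\rangle.$$

*Proof.* Taking Fejér means preserves $|g|\le1$ and approximates both $g$ and $v$ in $L^2$. Since $v\ne0$ almost everywhere, it also approximates $\langle g\operatorname{sign}v\rangle$. We may therefore assume that $g$ is a trigonometric polynomial. Fix $\epsilon\in(0,1/2)$, and choose $\delta>0$ with $\langle\mathbf 1\{|v|\le2\delta\}\rangle\le\epsilon$.

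*A smooth envelope.* There is $\psi\in C_c^\infty$ with $0\le\psi\le(1-\epsilon)\mu$ and $\int\psi\ge1-2\epsilon$. Indeed, the lower semicontinuous envelope of $\mu$ equals $\mu$ almost everywhere, and is an increasing limit of nonnegative functions in $C_c$. Each of these can be approximated from below by subtracting a small constant, taking the positive part and mollifying. Put $\Omega=\{\psi>0\}$.

*The constant term.* The operator $\chi\mapsto\mathbf 1_\Omega U\chi$ is bounded and self-adjoint on $L^2(\Omega)$. It is injective, because

$$\int\chi\,U\chi=(2\pi)^{-d}\int\|\xi\|^{-\sigma}|\hat\chi(\xi)|^2\,d\xi.$$

Its range is therefore dense, and some real $\chi\in C_c^\infty(\Omega)$ has $\int_\Omega|U\chi-a\psi|\le\delta\epsilon$. By Markov's inequality, the set $B=\{x\in\Omega:|U\chi-a\psi|>\delta\psi\}$ satisfies $\int_B\psi\le\epsilon$.

*The oscillating terms.* For each integer $k\ne0$, as $n\to\infty$,

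$$n^\sigma e^{-iknx_1}U(\psi e^{iknx_1})(x)=\frac1{(2\pi)^d}\int\frac{\hat\psi(\xi)e^{i\xi\cdot x}}{\|ke_1+\xi/n\|^\sigma}\,d\xi\ \longrightarrow\ |k|^{-\sigma}\psi(x)\tag{2}$$

uniformly in $x$. To see this, use dominated convergence on the region $\|ke_1+\xi/n\|\ge1/2$. Since $\sigma<d$, the remaining region contributes at most $Cn^d\sup_{\|\xi\|\ge n/2}|\hat\psi(\xi)|$, which tends to zero.

*Combining the terms.* Set $\nu_n=\psi\,g(nx_1)+n^{-\sigma}\chi$. Since $|\chi|\le C\psi$, we have $|\nu_n|\le\mu$ for large $n$. By (2), uniformly in $x$,

$$n^\sigma U\nu_n=\psi\,v(nx_1)+(U\chi-a\psi)+o(1).$$

Let $\Omega_n\subseteq\Omega$ be the set on which $U\nu_n$ and $v(nx_1)$ have the same nonzero sign. For bounded periodic $F$, the Riemann–Lebesgue lemma gives $\int\psi\,F(nx_1)\to\langle F\rangle\int\psi$. Our choices of $\delta$ and $\chi$ thus imply $\limsup_n\int_{\Omega\setminus\Omega_n}\psi\le2\epsilon$.

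Apply Lemmas A.1 and A.2 for each fixed large $n$. The integrand in Lemma A.2 is nonnegative, so

$$\begin{aligned}\sup_{f^*}\mathcal L(\hat h_\beta)&\ge\frac12\int_{\Omega_n}\psi\,\big(1-(g\operatorname{sign}v)(nx_1)\big)-o(1)\\&\ge(1-2\epsilon)\,\frac{1-\langle g\operatorname{sign}v\rangle}2-2\epsilon-o(1).\end{aligned}$$

Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

*Proof of the first bound.* Put $\eta=2^{2-\sigma}\in(0,1)$ and $\alpha=\arccos\frac{1+\eta}2$. Take

$$v(t)=\frac{\eta}{2(1+\eta)}\big[(1-\cos t)^2-(1-\cos\alpha)^2\big],\qquad g=\Lambda^\sigma v=\frac{\cos2t-\eta\cos t}{1+\eta}.$$

Then $|g|\le1$. Within $[-\pi,\pi]$, the function $v$ is negative exactly on $(-\alpha,\alpha)$. Since $\langle g\rangle=0$,

$$-\tfrac12\langle g\operatorname{sign}v\rangle=\frac1{2\pi}\int_{-\alpha}^\alpha g=\frac{\sin\alpha\,(\cos\alpha-\eta)}{\pi(1+\eta)}=\frac{(1-\eta)^{3/2}\sqrt{3+\eta}}{4\pi(1+\eta)}.$$

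As $\sqrt{3+\eta}\ge1+\eta$, Lemma D.1 gives the bound. ∎

*Proof of the second bound.* Let $N\ge2$ be an integer, $\theta=\pi/(2N)$, and $q(t)=\operatorname{sign}\cos Nt$. We use a multiple of the classical Rogosinski kernel,

$$R(t)=\frac{\cos Nt}{\cos t-\cos\theta}=\sum_{|k|<N}\frac{\sin((N-|k|)\theta)}{\sin\theta}\,e^{ikt}.$$

The identity is checked by multiplying by $\cos t-\cos\theta$. The $k$-th coefficient lies in $[0,N-|k|]$, and $|R(t)|\ge\frac12|\cos Nt|$. Almost everywhere on $[-\pi,\pi]$, the sign of $R$ is $q$ for $|t|<\theta$ and $-q$ otherwise. Hence $\langle q\operatorname{sign}R\rangle=-1+1/N$.

For odd $j$ we have $|\cos jt|\le j|\cos t|$. The Fourier series of the square wave therefore gives

$$|\Lambda^{-\sigma}q(t)|\le\frac4\pi N^{-\sigma}|\cos Nt|\sum_{j\ge1\text{ odd}}j^{-\sigma}\le\frac\pi2N^{-\sigma}|\cos Nt|.$$

Consequently, $v_0=\Lambda^{-\sigma}q+4N^{-\sigma}R$ has the sign of $R$ almost everywhere. Moreover, $\Lambda^\sigma v_0=q+w$, where

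$$\|w\|_\infty\le8\sum_{j=1}^{N-1}j\Big(1-\frac jN\Big)^\sigma\le\frac{8e^{-\sigma/N}}{(1-e^{-\sigma/N})^2}=:\delta_N.$$

Lemma D.1, with $g=(q+w)/(1+\delta_N)$ and $v=v_0/(1+\delta_N)$, yields

$$\sup_{f^*}\mathcal L(\hat h_\beta)\ge\frac12+\frac{1-1/N-\delta_N}{2(1+\delta_N)}\ge1-\frac1{2N}-\delta_N.\tag{3}$$

For $N=\lfloor\sigma/\log\sigma\rfloor\ge2$, we have $1/(2N)\le(\log\sigma)/\sigma$ and $\delta_N\le32/\sigma$. This proves the bound. ∎

For $\sigma=776$ and $N=90$, the right side of (3) exceeds $0.99$, as stated in Section 5.

## Appendix E. Proof of Theorem 6.1

Put $s=\sigma/2>2$, $n=d/2$ and $y=\|x\|^2/2$. Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$. Sums over $k$ run over the positive odd integers. For $b>0$, define

$$V_b(\theta)=\sum_k\frac{a_k}k\sin(k\theta-\phi_k),\qquad a_k=\frac{|b^2+ib|^s}{|k^2b^2+ikb|^s}\le k^{-s},\qquad\phi_k=s\arctan\frac1{kb}.$$

**Lemma E.1.** *Fix $b,M>0$, and let $u=U(f^*\gamma_1)$ with $f^*(x)=\operatorname{sign}\sin(by)$. There are constants $C_d>0$ such that*

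$$\sup_{|y-n|\le M\sqrt n}\left|\frac{u(x)}{C_d\gamma_1(x)}-V_b(by)\right|\to0\qquad\text{as }d\to\infty.$$

*Proof.* The kernel of $U$ is a positive multiple of $\int_0^\infty t^{s-1}\gamma_t\,dt$. With $v=t/(1+t)$, completing the square gives

$$\gamma_t(x-z)\gamma_1(z)=\gamma_1(x)\,(1-v)^ne^{yv}\,\gamma_v(z-(1-v)x),$$

$$\int e^{i\omega\|z\|^2/2}\,\gamma_v(z-(1-v)x)\,dz=(1-i\omega v)^{-n}\exp\frac{i\omega(1-v)^2y}{1-i\omega v}.$$

The series $\operatorname{sign}\sin\theta=\frac4\pi\sum_kk^{-1}\sin k\theta$ has uniformly bounded partial sums, so we may integrate it term by term. It follows that $u(x)/\gamma_1(x)$ is a positive constant times

$$\operatorname{Im}\sum_kk^{-1}J_{kb}(y)\,e^{ikby},\tag{4}$$

where

$$J_\omega(y)=\frac{n^s}{\Gamma(s)}\int_0^1v^{s-1}\underbrace{(1-v)^{n-s-1}e^{yv}}_{A(v)}\ \underbrace{(1-i\omega v)^{-n}\exp\frac{i\omega yv(v-2+i\omega)}{1-i\omega v}}_{B_\omega(v)}\,dv.$$

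Assume that $|y-n|\le M\sqrt n$ and that $n$ is large, so that $y\ge n/2$. Constants below may depend on $s,b,M$. From $\log(1-v)\le-v-v^2/2$, we get

$$A(v)\le\exp\frac{(y-n+s+1)^2}{2(n-s-1)}\le C.$$

Also,

$$|B_\omega(v)|=(1+\omega^2v^2)^{-n/2}\exp\Big(-\frac{\omega^2v(1-v)^2y}{1+\omega^2v^2}\Big).$$

Let $c=\min(1,b/2)$ and $\omega\ge b$. For $v\le c/\omega$ we have $|B_\omega(v)|\le e^{-\omega^2nv/16}$, so this range contributes at most $C\omega^{-2s}$ to $|J_\omega|$. The range $v>c/\omega$ contributes at most

$$Cn^s\omega^{-s}\int_c^\infty w^{s-1}(1+w^2)^{-n/2}\,dw=o(1)\,\omega^{-s}.$$

Thus $|J_\omega(y)|\le C\omega^{-s}$ for all $\omega\ge b$.

Now fix $\omega$ and substitute $v=\tau/n$. Along any sequence of values of $y$ in the stated window, $A(\tau/n)\to1$ and $B_\omega(\tau/n)\to e^{-(\omega^2+i\omega)\tau}$. The bounds above and dominated convergence give

$$J_\omega(y)\to\frac1{\Gamma(s)}\int_0^\infty\tau^{s-1}e^{-(\omega^2+i\omega)\tau}\,d\tau=(\omega^2+i\omega)^{-s},$$

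uniformly in the window. The bound $|J_{kb}|\le Ck^{-s}$ lets us pass to the limit in (4). Hence (4) equals $|b^2+ib|^{-s}V_b(by)+o(1)$ uniformly. ∎

**Lemma E.2.** *There is $b>0$ such that $V_b(\theta)/\sin\theta\le-1/2$ whenever $\sin\theta\ne0$.*

*Proof.* Write $V_b(\theta)=\sin(\theta-\phi_1)+W(\theta)$. Since $s>2$,

$$|W|\le\sum_{k\ge3}k^{-3}<0.06,\qquad|W'|\le\sum_{k\ge3}k^{-2}<0.24.$$

The value $V_b(0)=-\sum_kk^{-1}a_k\sin\phi_k$ is continuous in $b$. As $b$ increases, $\phi_1$ decreases from $s\pi/2>\pi$ to $0$. When $\phi_1=\pi$, all the other $\phi_k$ lie in $(0,\pi)$, so $V_b(0)<0$. For a smaller $b$ the sign is positive:

- If $s>3$, then $V_b(0)>0.94$ when $\phi_1=3\pi/2$.
- If $2<s\le3$, then $\phi_1<3\pi/2$ for all $b$, and $V_b(0)\to-\sin(s\pi/2)\sum_kk^{-1-s}>0$ as $b\downarrow0$.

In either case, some $b$ has $V_b(0)=0$ and $\pi<\phi_1<3\pi/2$. For this $b$, we have $|\sin\phi_1|=|W(0)|<0.06$, and hence $\cos\phi_1<-0.99$. Subtracting $V_b(0)=0$ gives

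$$V_b(\theta)=\cos\phi_1\sin\theta+\sin\phi_1\,(1-\cos\theta)+W(\theta)-W(0).$$

For $0<|\theta|\le\pi/2$, we have $1-\cos\theta\le|\sin\theta|$ and $|\theta|\le\frac\pi2|\sin\theta|$. Therefore

$$\frac{V_b(\theta)}{\sin\theta}\le-0.99+0.06+0.24\cdot\frac\pi2<-\frac12.$$

The ratio is $\pi$-periodic, which proves the claim. ∎

*Proof of Theorem 6.1.* Take $b$ from Lemma E.2 and fix $M>1$. By Lemma E.1, for all large $d$ we have $f^*(x)u(x)<0$ whenever $|y-n|\le M\sqrt n$ and $|\sin(by)|\ge1/M$.

The variable $y$ has a Gamma distribution with mean and variance $n$, so the first condition fails with probability at most $M^{-2}$. For every integer $j\ne0$, we have $\mathbb Ee^{ijby}=(1-ijb)^{-n}\to0$. Thus $by$ modulo $2\pi$ converges in law to the uniform distribution. By Lemma A.1,

$$\liminf_{d\to\infty}\mathcal L(\hat h_{d-\sigma})\ge1-\frac1{M^2}-\frac2\pi\arcsin\frac1M.$$

Letting $M\to\infty$ completes the proof. ∎
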